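\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\pagestyle{headings}

\title{PAC Classification from Coarse Estimates of Label Class Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
One way to build a classifier is to fit a distribution to each label class separately and substitute the fits into the Bayes rule. Palmer and Goldberg bounded the resulting increase in risk by the $L_1$ errors of the fits. We show that it is enough for an estimate to cover the true distribution up to an arbitrary constant factor $B$. Each class can then refine its estimate, using only its own examples, so that the plug-in classifier comes within $\epsilon$ of the best classifier in any given VC class. The $L_1$ error in their bound is replaced by twice the uncovered probability mass, and the case $B=1$ recovers their theorem. The learners do not communicate or share randomness, and they know neither the class priors nor the costs. The sample size is linear in the VC dimension. Its dependence on the accuracy is $\exp(\tilde O(1/\epsilon))$, which we prove is optimal for such learners up to logarithmic factors in the exponent.
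\end{abstract}

{\bf keywords.} Bayes classifier, plug-in rule, density estimation, agnostic learning

\section{Introduction}

We study classifiers assembled from unsupervised learners. The training data are divided by label, a distribution is fitted to each part, and a new instance receives the label that would have least expected cost if the fitted distributions were correct. No learner sees the data of another, so a class can be retrained, or the costs changed, without disturbing the other models.

The main theorem of Palmer and Goldberg~\cite{PG} gives a guarantee for this method. Suppose there are $k$ classes with priors $g_i$, and that the distribution of class $i$ is estimated within $L_1$ distance $\epsilon/g_i$. Then the risk exceeds the Bayes risk by at most $k\epsilon$ times the largest cost. This extends a two-class inequality in~\cite{DGL}. Later work gives tight bounds in terms of other divergences~\cite{Sch}, and faster rates for plug-in rules under margin conditions~\cite{AT}. These bounds tend to zero only when the estimation error does. That is a heavy requirement, since accurate density estimation can take exponentially more examples than classification.

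An example in~\cite{PG} shows that the constant in their theorem cannot be lowered in general, so we weaken the hypothesis. The conclusion of~\cite{PG} asks for such a result, lying between strong approximation of the distributions and the distribution-free setting. In the latter setting Goldberg~\cite{G01,G06} gave separate learners for several particular concept classes.

We ask only that an initial estimate $M_i$ of the class distribution $D_i$ satisfy $D_i\le BM_i$, and we charge for the probability mass in excess of this bound. For $B=1$ the charge is the $L_1$ distance. For larger $B$ it can be zero even though all the $M_i$ are equal, and so say nothing about the label. We show that the learners can separately refine these estimates so that the plug-in classifier competes with any prescribed class of finite VC dimension. The refined estimates may still be far from the truth in $L_1$. In particular, any finite bound on the KL-divergence of the initial estimates suffices for arbitrarily small excess risk. Our bounds concern sample size, and we make no claim about running time.

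The closest results we know of come from the study of multicalibration~\cite{HKRR}. An omnipredictor~\cite{Omni,LossOI} competes with a given class under many losses at once, without being an accurate model. Marcussen, Putterman and Vadhan~\cite{MPV}, and Dwork and Tankala~\cite{DT}, replace two distributions by proxies whose statistical distance reflects how well the originals can be distinguished. These constructions use the label classes jointly. Multicalibrated importance weights~\cite{GRSW} refine one estimate against a fixed family of tests. With separate learners no such family is evidently sufficient. The test that an estimate needs to pass is the final classifier, and this is built from all $k$ estimates, so it is more complex than any one of them.

Our solution is for each learner to fit a sequence of models of rapidly growing size, and to output their mixture with geometrically decreasing weights. The main step is Lemma~\ref{lem:mix}, which shows that such mixtures work together without coordination. It was suggested by the fact that inverses of strictly ultrametric matrices are diagonally dominant $M$-matrices~\cite{MMS}, although the proof does not use that fact. We also use three familiar ideas: a fit that cannot be cheaply improved passes all simple tests~\cite{TTV,HKRR,BGHKN,DT}; minimum distance estimation~\cite{Yat}; and random perturbation to stabilize a minimizer~\cite{KV}.

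\subsection{Notation and Terminology}

The domain $X$ is countable and the labels are $1,\dots,k$, with $k\ge2$. Class $i$ has prior $g_i$ and distribution $D_i$. Giving label $j$ to a member of class $i$ costs $c_{ij}$. We scale the costs to lie in $[0,1]$ and put $\rho_i=\max_jc_{ij}-\min_jc_{ij}$. The risk of a classifier $f$ is
\[
R(f)=\sum_{x\in X}\sum_{i=1}^k c_{if(x)}\,g_iD_i(x).
\]
A randomized classifier $\phi$ assigns to $x$ a distribution $\phi(\cdot|x)$ on labels, and risk extends to it linearly.

The \emph{plug-in classifier} of nonnegative functions $D'_1,\dots,D'_k$ maps $x$ to the least $j$ that minimizes $\sum_ic_{ij}g_iD'_i(x)$. The Bayes classifier $f^*$ is the plug-in classifier of $D_1,\dots,D_k$. We allow an estimate $D'_i$ to have total mass below $1$; the remainder can be placed on a dummy symbol that never occurs in the data.

Write $\ip{\psi}{Q}=\sum_x\psi(x)Q(x)$ and $|Q|=\sum_xQ(x)$. We extend the KL-divergence to nonnegative summable functions by
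\begin{equation}\label{eq:kl}
I(P\|Q)=\sum_x\Big(P(x)\ln\frac{P(x)}{Q(x)}-P(x)+Q(x)\Big).
\end{equation}
Every summand is nonnegative, and is increasing in $Q(x)$ for $Q(x)\ge P(x)$.

\begin{definition}
For distributions $D,M$ and a number $B\ge1$, let
\[
L_1^B(D,M)=2\sum_x\max\{D(x)-BM(x),\,0\}.
\]
\end{definition}

This is twice the $E_\gamma$ (or hockey-stick) divergence~\cite{SV} with parameter $B$. It equals $L_1(D,M)$ when $B=1$, is nonincreasing in $B$, and vanishes when $D\le BM$.

\subsection{Learning Framework}

Fix a nonempty family $\cA$ of subsets of $X$ and a finite family $\cM$ of distributions on $X$. Let $d\ge1$ be an integer that bounds both the VC dimension of $\cA$ and $\ln|\cM|$. For example, $\cM$ may consist of all models with $d$-bit descriptions. We compete with the set $\cH$ of classifiers $h$ whose regions $h^{-1}(j)$ all belong to $\cA$.

\begin{definition}
A \emph{class-wise learner} receives an initial estimate $M_i\in\cM$ and $n$ independent examples from $D_i$, and outputs an estimate $D'_i$. It may use private random numbers. It is not given the priors, the costs, or the data or estimates of any other class.
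\end{definition}

The families $\cA,\cM$ and the parameters $k,B,\epsilon,\delta$ are known in advance. The initial estimate may come from any unsupervised algorithm, and may depend on the examples.

\section{Results}

Section~\ref{sec:upper} states and proves the risk bound. Section~\ref{sec:lower} shows that its sample size has nearly the best possible dependence on $\epsilon$. Section~\ref{sec:pac} derives consequences for estimates of bounded KL-divergence and for log-likelihood risk.

\subsection{Bounds on Increase in Risk}\label{sec:upper}

\begin{theorem}\label{thm:main}
For every $B\ge1$ and $\epsilon,\delta\in(0,1)$ there is a class-wise learner with sample size
\[
n\le d\cdot\exp\Big(O\Big(\frac1\epsilon\ln^4\frac{kB}{\epsilon\delta}\Big)\Big)
\]
that has the following property. Run it separately on each class, and let $f'$ be the plug-in classifier of its outputs. For any class distributions, priors, costs and initial estimates, with probability at least $1-\delta$,
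\begin{equation}\label{eq:main}
R(f')\le\inf_{h\in\cH}R(h)+\sum_{i=1}^kg_i\,\rho_i\,L_1^B(D_i,M_i)+\epsilon .
\end{equation}
The implied constant is absolute. When $B=1$ the learner needs no examples, and only multiplies $M_i$ by a scalar in $[1-\epsilon,1]$.
\end{theorem}

Taking $B=1$ and $f^*\in\cH$ gives the bound of~\cite[Theorem 1]{PG}, up to an additive term that can be made arbitrarily small without any examples. Already for $B=2$ a restriction on the competing classifiers is needed. Indeed, the uniform distribution on a large finite set covers both sides of any split into equal halves, and no algorithm learns an arbitrary split from few examples.

\begin{example}
Let $X=\{0,1\}^N$, let every $M_i$ be uniform, and let each $D_i$ be uniform on an arbitrary quarter of the cube. Then $L_1(D_i,M_i)=3/2$, and estimating such distributions within a small constant $L_1$ distance takes $\Omega(2^N)$ examples. But $L_1^4(D_i,M_i)=0$. For two classes and fixed $\epsilon,\delta$, Theorem~\ref{thm:main} therefore comes within $\epsilon$ of the best linear threshold classifier using $O(N)$ examples.
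\end{example}

We now describe the learner. Its parameters are
\[
\sigma=\frac\epsilon5,\qquad
\zeta=\frac\sigma6,\qquad
\beta=\frac{\sigma}{8(1+\ln B)(1+\ln k)},\qquad
\theta=\frac{\sigma^2\delta}{2k^3},
\]
\[
T=\Big\lceil\frac1\beta\ln\frac{B}{\beta\theta}\Big\rceil,\qquad
\gamma=\frac1{T+1},\qquad
\kappa=\frac{\gamma^2}9,\qquad
m=1+\Big\lceil\frac{\ln B}\kappa\Big\rceil .
\]
Note that $\gamma\le\beta\le\sigma$. For $t\ge0$ put
\[
w_t=\beta(1-\beta)^t,\qquad s_t=\Lambda^{t+1},\qquad\text{where }\Lambda=C_0k^2Tm
\]
and $C_0$ is a sufficiently large absolute constant.

A \emph{circuit} is a finite sequence of gates, each computing a real function on $X$. A gate may be a real constant, a member of $\cM$, or the indicator of a member of $\cA$. It may also apply to earlier gates one of the operations $+,-,\times,/,\exp$ and $z\mapsto\mathbf 1[z>0]$. Division by zero returns zero. Let $\cS$ be the family of sets $\{x:F(x)>0\}$ where $F$ is computed by a circuit with at most $s_{T+1}$ gates, and let
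\[
\|P-D\|_\cS=\sup_{E\in\cS}|P(E)-D(E)|.
\]

Given $M\in\cM$ and a sample with empirical distribution $\hat D$, the learner takes three steps. Choices in the first two are made by any fixed rule.

\begin{enumerate}
\item Among probability distributions $P\le BM$, choose one for which $\|P-\hat D\|_\cS$ is within $\zeta$ of the infimum.

\item Let $Q_0=M$, and let $\Gamma_0$ be the one-gate circuit computing $M$. For $t=1,\dots,T$, start with $\Gamma_t=\Gamma_{t-1}$ and $Q_t=Q_{t-1}$, and repeat the following for as long as it is possible: append at most $s_t$ gates to $\Gamma_t$ so as to compute a function $Q$ with
\[
0\le Q\le BM,\qquad I(P\|Q)<I(P\|Q_t)-\kappa,
\]
and replace $Q_t$ by $Q$.

\item Let $Z=\sum_{t=0}^Tw_tQ_t$. Draw $U$ uniformly from $[1-2\sigma,1-\sigma]$, and output $D'=UZ$.
\end{enumerate}

Since $I(P\|M)\le\ln B$, Step 2 makes at most $(\ln B)/\kappa$ replacements in total. Hence $\Gamma_t$ has at most $ms_t$ gates, and it contains gates for $Q_0,\dots,Q_t$. If $B=1$ then $P=M$ and all $Q_t=M$, which gives the last assertion of the theorem.

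For $1\le t\le T$, call a function \emph{$t$-simple} if it can be computed by appending at most $s_t/2$ gates to $\Gamma_t$. For the analysis, put $Q_t=P$ when $t>T$, and for such $t$ call every function $t$-simple. Write $I_t=I(P\|Q_t)$. The first lemma concerns a single learner.

\begin{lemma}\label{lem:one}
Let $t\ge1$, and let $\psi:X\to[-1,1]$ be $t$-simple. Then
\begin{align}
|\ip{\psi}{P-Q_t}|&\le\gamma,\label{eq:fool}\\
\ip{\psi}{P-Q_{t-1}}&\le\ip{\psi^2}{Q_{t-1}}+I_{t-1}-I_t+\kappa.\label{eq:step}
\end{align}
Moreover $|D'|\le1$, and
\begin{equation}\label{eq:doob}
\sum_x\max_{0\le t\le T}Q_t(x)\le1+2\ln B.
\end{equation}
\end{lemma}

\begin{proof}
Let $r\le t$ and $|\lambda|\le1$, and put $Q=\min\{Q_re^{\lambda\psi},BM\}$. We have $I(P\|Q)\ge I_t-\kappa$. For $t\le T$ this holds because stage $t$ has stopped and $Q$ needs only a constant number of gates beyond those for $\psi$. For $t>T$ it holds because $I_t=0$.

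Truncation at $BM$ cannot increase the divergence, since $P\le BM$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\begin{align*}
I_t-\kappa\le I(P\|Q_re^{\lambda\psi})
&=I_r-\lambda\ip{\psi}{P}+\ip{e^{\lambda\psi}-1}{Q_r}\\
&\le I_r-\lambda\ip{\psi}{P-Q_r}+\lambda^2\ip{\psi^2}{Q_r}.
\end{align*}
The choice $r=t-1$, $\lambda=1$ gives~\eqref{eq:step}. The choices $r=t$, $\lambda=\pm\gamma/3$ give
\[
|\ip{\psi}{P-Q_t}|\le\frac\gamma3\,(|Q_t|+1).
\]
With $\psi=1$ this implies $|Q_t|\le2$, and~\eqref{eq:fool} follows. In turn $|Q_t|\le1+\gamma$, so $|D'|\le(1-\sigma)(1+\gamma)\le1$.

For~\eqref{eq:doob} we follow the proof of Doob's maximal inequality. Fix $u\ge1$. For $1\le t\le T$, let $E_t$ be the set of $x$ for which $t$ is the first index with $Q_t(x)>uM(x)$. These sets are disjoint. The indicator of $E_t$ takes $O(T)$ gates beyond $\Gamma_t$, so it is $t$-simple, and
\[
uM(E_t)\le Q_t(E_t)\le P(E_t)+\gamma .
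\]
Summing over $t$ gives $M\{\max_{t\le T}Q_t>uM\}\le2/u$. Since $\max_tQ_t\le BM$, the left side of~\eqref{eq:doob} is at most $1+\int_1^B(2/u)\,du$.
\qed
\end{proof}

Now consider all $k$ learners, and attach a subscript $i$ to the objects built by learner $i$. The choice of $\Lambda$ ensures the following for $0\le t\le T$.
\begin{quote}
$(*)$\quad A circuit made of $\Gamma_{1,t},\dots,\Gamma_{k,t}$ and $O(k^2T)$ further gates has at most $s_{t+1}/2$ gates. So the functions it computes are $r$-simple for every learner and every $r>t$.
\end{quote}

Let $R_t$ denote risk computed with $Q_{1,t},\dots,Q_{k,t}$ in place of $D_1,\dots,D_k$, and let $R_P$ denote risk computed with $P_1,\dots,P_k$. Thus $R_t=R_P$ for $t>T$. Define the completed mixtures
\[
Z_i^*=\sum_{t\ge0}w_tQ_{i,t}=Z_i+(1-\beta)^{T+1}P_i .
\]

\begin{lemma}\label{lem:mix}
For any priors and any costs in $[0,1]$, the plug-in classifier $f$ of $Z_1^*,\dots,Z_k^*$ satisfies $R_P(f)\le R_P(h)+\sigma$ for all $h\in\cH$.
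\end{lemma}

\begin{proof}
By definition, $f$ minimizes $\sum_{t\ge0}w_tR_t$ over all randomized classifiers. Put
\[
a_t=R_t(f),\qquad u_t=(1-\beta)^{-t}\sum_{r\ge t}w_ra_r .
\]
Then $u_t=\beta a_t+(1-\beta)u_{t+1}$ and $u_{T+1}=R_P(f)$. Therefore
\begin{equation}\label{eq:tele}
R_P(f)=u_0+\beta\sum_{t=0}^T(u_{t+1}-a_t).
\end{equation}
For $h\in\cH$, the function $x\mapsto c_{ih(x)}$ has a circuit with $O(k)$ gates. So~\eqref{eq:fool} gives $R_t(h)\le R_P(h)+\gamma$ for $t\ge1$. Also $R_0(h)\le1$. Hence
\begin{equation}\label{eq:u0}
u_0\le\sum_{t\ge0}w_tR_t(h)\le R_P(h)+\beta+\gamma\le R_P(h)+2\beta .
\end{equation}
It remains to bound the sum in~\eqref{eq:tele} independently of $T$. We do this by following a slowly moving sequence of simple classifiers, of which the $t$-th does as well as $f$ on levels $0,\dots,t$.

\smallskip
\emph{The sequence.} For $0\le t\le T$ define
\[
\nu_t(x)=\sum_ig_i\max_{r\le t}Q_{i,r}(x),\qquad
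J_t(\phi)=\sum_x\nu_t(x)\sum_j\phi(j|x)\ln\big(k\phi(j|x)\big).
\]
Both increase with $t$. We have $0\le J_t\le|\nu_T|\ln k$, and $|\nu_T|\le1+2\ln B$ by~\eqref{eq:doob}. Put $\xi=\gamma(1-\beta)^{T+1}$, and let $\phi_t$ minimize $J_t$ over the convex set
\[
K_t=\{\phi:\ R_r(\phi)\le a_r+\xi\ \text{ for }0\le r\le t\}.
\]
A minimizer exists: $f\in K_t$, the randomized classifiers form a compact set in the product topology, and $J_t$ and the $R_r$ are continuous on it.

Since $f$ satisfies the constraints strictly, there are Lagrange multipliers $\alpha_0,\dots,\alpha_t\ge0$ such that $\phi_t$ minimizes $J_t+\sum_r\alpha_rR_r$ over all randomized classifiers. Minimizing at each $x$ gives
\[
\phi_t(j|x)\ \propto\ \exp\Big(-\frac1{\nu_t(x)}\sum_{r\le t}\alpha_r\sum_ic_{ij}g_iQ_{i,r}(x)\Big).
\]
Points with $\nu_t(x)=0$ affect neither objective nor constraints. There we take $\phi_t$ uniform, which agrees with our convention on division.

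Let $\phi_{-1}$ be uniform everywhere, and put
\[
\ell_{i,t}(x)=\sum_jc_{ij}\phi_t(j|x),\qquad \psi_{i,t}=\ell_{i,t}-\ell_{i,t-1}.
\]
Multipliers, priors and costs enter these formulas only as constants. So by $(*)$, both $\ell_{i,t}$ and $\psi_{i,t}$ are $r$-simple for all $r>t$.

\smallskip
\emph{The sequence moves slowly.} Let $v_t(x)=\frac12\sum_j|\phi_t(j|x)-\phi_{t-1}(j|x)|$, so that $|\psi_{i,t}|\le v_t\le1$. Negative entropy is $1$-strongly convex in the $\ell_1$ norm, by Pinsker's inequality. For $t\ge1$, the classifier $\phi_{t-1}$ minimizes $J_{t-1}$ over $K_{t-1}$, which contains $\phi_t$. Hence
\[
2\ip{v_t^2}{\nu_{t-1}}\le J_{t-1}(\phi_t)-J_{t-1}(\phi_{t-1})\le J_t(\phi_t)-J_{t-1}(\phi_{t-1}).
\]
With $\nu_{-1}=0$, we also have $\ip{v_t^2}{\nu_t-\nu_{t-1}}\le|\nu_t|-|\nu_{t-1}|$ for $t\ge0$. Both bounds telescope, giving
\begin{equation}\label{eq:move}
\sum_{t=0}^T\ip{v_t^2}{\nu_t}\le(1+2\ln B)\Big(1+\frac{\ln k}2\Big).
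\end{equation}

\emph{Comparison with $f$.} Fix $0\le t\le T$. The optimality of $f$, together with $\phi_t\in K_t$, gives
\[
\sum_{r>t}w_r\big(a_r-R_r(\phi_t)\big)\le\sum_{r\le t}w_r\big(R_r(\phi_t)-a_r\big)\le\xi .
\]
For $r>t$ we have $R_r(\phi_t)\le R_P(\phi_t)+\gamma$ by~\eqref{eq:fool}. Dividing by $\sum_{r>t}w_r=(1-\beta)^{t+1}$, we obtain $u_{t+1}\le R_P(\phi_t)+2\gamma$. Also $a_t\ge R_t(\phi_t)-\gamma$. Thus
\[
u_{t+1}-a_t\le3\gamma+\sum_ig_i\ip{\ell_{i,t}}{P_i-Q_{i,t}}.
\]
Split $\ell_{i,t}$ as $\ell_{i,t-1}+\psi_{i,t}$. The first part contributes at most $\gamma$. For $t\ge1$ this is~\eqref{eq:fool}, and for $t=0$ the contribution is zero, since $\ell_{i,-1}$ is constant and $|P_i|=|M_i|$. To the second part apply~\eqref{eq:step} at level $t+1$. The result is
\[
u_{t+1}-a_t\le4\gamma+\kappa+\ip{v_t^2}{\nu_t}+\sum_ig_i(I_{i,t}-I_{i,t+1}).
\]
Sum over $t$, using~\eqref{eq:move}, $I_{i,0}\le\ln B$ and $(T+1)(4\gamma+\kappa)\le5$. With~\eqref{eq:tele} and~\eqref{eq:u0}, this gives
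\begin{align*}
R_P(f)-R_P(h)&\le\beta\Big(7+\ln B+(1+2\ln B)\Big(1+\frac{\ln k}2\Big)\Big)\\
&\le8\beta(1+\ln B)(1+\ln k)=\sigma .
\end{align*}
\qed
\end{proof}

The examples are used only in Step 1, which we analyse next.

\begin{lemma}\label{lem:stat}
There is an $n$ satisfying the bound in Theorem~\ref{thm:main} such that, with probability at least $1-\delta/2$, for all $i$,
\[
\|P_i-D_i\|_\cS\le\tfrac12L_1^B(D_i,M_i)+3\zeta .
\]
\end{lemma}

\begin{proof}
We use a theorem of Karpinski and Macintyre~\cite{KM}, in the form of~\cite[Theorem 8.14]{AB}. Consider a family of sets of real vectors, indexed by $p$ real parameters. If membership is decided by a program with at most $\tau$ steps, each an arithmetic operation, an exponentiation $z\mapsto e^z$ or a jump on a comparison, then the family has VC dimension $O(p^2\tau^2)$.

Put $S=s_{T+1}$ and fix $n\ge d$ points of $X$. There are $S^{O(S)}$ choices of gate types and wiring for a circuit with at most $S$ gates. There are at most $e^{dS}$ choices of the members of $\cM$ that it uses. By Sauer's lemma, there are at most $(en/d)^{dS}$ choices for the values of its $\cA$-indicators on the $n$ points. Once these are fixed, each point supplies a fixed real input vector, and only the constants vary. The quoted theorem and Sauer's lemma then allow $(n+1)^{O(S^4)}$ sign patterns. As $\ln(n+1)\le d\ln(en/d)$, the family $\cS$ has at most $\exp(O(dS^4\ln(en/d)))$ traces on the $n$ points.

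The Vapnik--Chervonenkis inequality~\cite[Theorem 12.5]{DGL} now gives
\[
\Pr\big(\|\hat D_i-D_i\|_\cS>\zeta\big)\le8\exp\big(O(dS^4\ln(en/d))-n\zeta^2/32\big).
\]
This is at most $\delta/(2k)$ when $n/d$ is a suitable polynomial in $S$, $1/\epsilon$ and $\ln(k/\delta)$. Writing $L=\ln(kB/(\epsilon\delta))$, we have $T=O(L^3/\epsilon)$ and $\ln\Lambda=O(L)$. So $\ln S=(T+2)\ln\Lambda=O(L^4/\epsilon)$, as required.

Suppose that $\|\hat D_i-D_i\|_\cS\le\zeta$ for every $i$; this event does not depend on the choice of the $M_i$. Since $B\ge1$, some convex combination $P_i^\circ$ of $\min\{D_i,BM_i\}$ and $BM_i$ has mass $1$. It is a candidate in Step 1, and its total variation distance from $D_i$ is at most $\frac12L_1^B(D_i,M_i)$. Finally,
\[
\|P_i-D_i\|_\cS\le\|P_i-\hat D_i\|_\cS+\zeta\le\|P_i^\circ-\hat D_i\|_\cS+2\zeta\le\|P_i^\circ-D_i\|_\cS+3\zeta .
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
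Condition on the samples and the initial estimates. The classifier $f'$ is the plug-in classifier of $Z_1,\dots,Z_k$ for the costs $\tilde c_{ij}=U_ic_{ij}$. Let $f$ be the plug-in classifier of $Z_1^*,\dots,Z_k^*$ for these same costs. Lemma~\ref{lem:mix} applies to $\tilde c$, and $c_{ij}-2\sigma\le\tilde c_{ij}\le c_{ij}$. So for the original costs, whatever the values of the $U_i$,
\begin{equation}\label{eq:ideal}
R_P(f)\le R_P(h)+3\sigma\qquad\text{for all }h\in\cH.
\end{equation}

Next we show that $f$ and $f'$ rarely differ. Since $Z_i\ge\beta M_i\ge(\beta/B)P_i$, the choice of $T$ gives $Z_i\le Z_i^*\le(1+\theta)Z_i$. Fix $x$ and labels $j<j'$, and put $z_i=(c_{ij}-c_{ij'})g_iZ_i(x)$. The comparison of $j$ with $j'$ made by $f'$ depends on the sign of $\sum_iU_iz_i$. If all $z_i$ vanish, both classifiers see a tie. Otherwise the comparison made by $f$ can differ only if
\[
\Big|\sum_iU_iz_i\Big|\le k\theta\max_i|z_i| .
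\]
Choose $i$ with $|z_i|$ largest and condition on the other scalars. This event then confines $U_i$ to an interval of length $2k\theta$, so it has probability at most $2k\theta/\sigma$. A union bound over pairs gives $\Pr(f(x)\ne f'(x))\le k^3\theta/\sigma=\sigma\delta/2$.

By Markov's inequality, with probability at least $1-\delta/2$ the set where $f\ne f'$ has mass at most $\sigma$ under $\sum_ig_iP_i$. In that case~\eqref{eq:ideal} gives $R_P(f')\le R_P(h)+4\sigma$ for all $h\in\cH$.

Finally, let $\varphi$ be either $f'$ or a member of $\cH$. Every set $\{x:c_{i\varphi(x)}>u\}$ belongs to $\cS$; for $f'$ this is $(*)$ with $t=T$. Integrating over $u$ between $\min_jc_{ij}$ and $\max_jc_{ij}$ shows that
\[
|R(\varphi)-R_P(\varphi)|\le\sum_ig_i\rho_i\|P_i-D_i\|_\cS .
\]
Hence, for all $h\in\cH$,
\begin{equation}\label{eq:last}
R(f')\le R(h)+4\sigma+2\sum_ig_i\rho_i\|P_i-D_i\|_\cS .
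\end{equation}
Lemma~\ref{lem:stat} and $4\sigma+6\zeta=\epsilon$ give~\eqref{eq:main}, with total failure probability at most $\delta$.
\qed
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The exponential dependence on $1/\epsilon$ is forced by the framework. This is so even for two equally likely classes with a common initial estimate.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\epsilon>0$ there are a finite domain, a distribution $M$ and a family $\cA$ of $O(1/\epsilon)$ sets with the following property. Let $g_1=g_2=\frac12$. Suppose two class-wise learners, each using $n$ examples, achieve $\E R(f')\le R(f^*)+\epsilon$ for all distributions $D_1,D_2\le2M$ and all costs for which $f^*\in\cH$. Then
\[
n\ge\exp\Big(\Omega\Big(\frac1{\epsilon\ln(1/\epsilon)}\Big)\Big).
\]
This holds even if the learners share randomness and may output arbitrary nonnegative functions.
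\end{theorem}

\begin{proof}
Put $\omega=32\epsilon\ln(e/(32\epsilon))$ and $N=\lfloor1/(32\omega)\rfloor$. We may assume $\epsilon\le1/160$ and $N\ge1$. Let $X=\{0,1\}^N\cup\{\star\}$. Let $M$ give mass $\frac12$ to $\star$ and $2^{-N-1}$ to each point of the cube. Let $\cA$ consist of the sets whose intersection with the cube is empty, the whole cube, or a half-cube $\{y:y_t=b\}$. There are $4N+4$ of these.

For $F:\{0,1\}^N\to\{0,1,2\}$, let $D_F$ equal $FM$ on the cube, with its remaining mass on $\star$. Then $D_F\le2M$. To sample from $D_F$, draw $y$ uniformly from the cube and $u$ uniformly from $(0,2]$, and return $y$ if $u\le F(y)$ and $\star$ otherwise. Give each learner its own $n$ pairs $(y,u)$, and use the same pairs and internal random numbers for every $F$. Let $a_F$ and $b_F$ be the resulting outputs of the first and second learner.

All cost matrices below have zero diagonal. On the pair $(D_F,D_G)$, the plug-in classifier then predicts label $1$ exactly when $c_{12}a_F(x)\ge c_{21}b_G(x)$. Define
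\[
W(a,b)=\min\{1,|\ln(a/b)|\},
\]
with $W(a,b)=1$ if $ab=0$. This function is symmetric and obeys the triangle inequality.

\smallskip
\emph{Agreement on a half-cube forces similar estimates there.} Let $F$ take values in $\{1,2\}$, let $V$ be a half-cube, and let $G=F\mathbf 1_V$. Consider the pair $(D_F,D_G)$, with $(c_{12},c_{21})$ equal to $(1,e^{-\alpha})$ or $(e^{-\alpha},1)$, where $0<\alpha<1$. In both cases $f^*\in\cH$. On $V$ it predicts $1$ in the first case and $2$ in the second. Departing from $f^*$ on a fraction $p$ of $V$ adds at least $(1-e^{-\alpha})p/8\ge\alpha p/16$ to the risk. So for $x$ uniform on $V$, except with probability $32\epsilon/\alpha$,
\[
e^{-\alpha}b_G(x)\le a_F(x)<e^\alpha b_G(x).
\]
These inequalities force both values to be positive. Integrating over $\alpha$,
\begin{equation}\label{eq:link}
\E\,W(a_F(x),b_G(x))\le\int_0^1\min\{1,32\epsilon/\alpha\}\,d\alpha=\omega .
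\end{equation}

\emph{A chain of such agreements.} Now choose $F:\{0,1\}^N\to\{1,2\}$ and $x\in\{0,1\}^N$ uniformly, independently of each other and of the learners. Put
\[
F_t(y)=F(y_1,\dots,y_t,x_{t+1},\dots,x_N),\qquad G_t(y)=F_t(y)\,\mathbf 1[y_t=x_t].
\]
Then $F_N=F$, the function $F_0$ is the constant $F(x)$, and $F_{t-1}$ agrees with $F_t$ on the half-cube $\{y:y_t=x_t\}$.

Whatever $x$ is, $F_t$ is a uniformly random function of the first $t$ coordinates, so $F_t$ is independent of $x$. Conditioning on $F_t$ and $x_t$ therefore fixes $F_{t-1}$ and $G_t$, and leaves $x$ uniform on that half-cube. Thus~\eqref{eq:link} applies to both $(F_t,G_t)$ and $(F_{t-1},G_t)$. By the triangle inequality,
\begin{equation}\label{eq:chain}
\E\,W(a_F(x),a_{F_0}(x))\le2N\omega .
\end{equation}

Let $F'$ be $F$ with its value at $x$ switched. The pair $(F',x)$ has the same law as $(F,x)$, so~\eqref{eq:chain} holds for it too. Also $a_F=a_{F'}$ unless one of the first learner's $n$ points $y$ equals $x$. Writing $\mathbf1$ and $\mathbf2$ for the two constant functions, we conclude that
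\begin{equation}\label{eq:close}
\E\,W(a_{\mathbf1}(x),a_{\mathbf2}(x))\le4N\omega+n2^{-N}\le\tfrac18+n2^{-N}.
\end{equation}

\emph{The two constants must be told apart.} Consider $(D_{\mathbf2},D_{\mathbf1})$ with $(c_{12},c_{21})=(\frac35,1)$, and $(D_{\mathbf1},D_{\mathbf1})$ with $(c_{12},c_{21})=(\frac45,1)$. Throughout the cube, $f^*$ predicts $1$ in the first problem and $2$ in the second. In each, departing from $f^*$ on a fraction $p$ of the cube costs $p/20$. So with probability at least $1-40\epsilon$,
\[
\tfrac45a_{\mathbf1}(x)<b_{\mathbf1}(x)\le\tfrac35a_{\mathbf2}(x),
\]
and then $W(a_{\mathbf1}(x),a_{\mathbf2}(x))\ge\ln\frac43>\frac14$. The left side of~\eqref{eq:close} is therefore at least $\frac3{16}$. Hence $n\ge2^{N-4}$.
\qed
\end{proof}

Theorem~\ref{thm:main}, with accuracy and confidence parameters both $\epsilon/2$, achieves expected excess risk $\epsilon$ when the initial estimates cover the class distributions. So for $k=B=2$, the worst-case number of examples needed per unit of $d$ is $\exp(\epsilon^{-1+o(1)})$.

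\subsection{Learning near-optimal classifiers in the PAC sense}\label{sec:pac}

The corollaries in~\cite{PG} need unsupervised learners whose error can be driven to zero. Here a fixed finite KL-divergence is enough. We state the result for a single labeled sample that is divided among the learners.

\begin{corollary}\label{cor:kl}
Let $K\ge0$ be given, and suppose that $M_1,\dots,M_k\in\cM$ satisfy $\sum_ig_iI(D_i\|M_i)\le K$. From a labeled sample of size
\[
d\cdot\exp\Big(O\Big(\frac1\epsilon\Big(\frac K\epsilon+\ln\frac k{\epsilon\delta}\Big)^4\Big)\Big),
\]
divided by label, class-wise learners obtain $R(f')\le\inf_{h\in\cH}R(h)+\epsilon$ with probability at least $1-\delta$. In particular, $R(f')\le R(f^*)+\epsilon$ if $f^*\in\cH$.
\end{corollary}

\begin{proof}
Put $\epsilon'=\epsilon/5$ and $\ln B=2+K/\epsilon'$. Wherever $D_i(x)>BM_i(x)$, the summand of $I(D_i\|M_i)$ in~\eqref{eq:kl} is at least $(\ln B-1)D_i(x)$. The other summands are nonnegative, so
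\[
\sum_ig_iL_1^B(D_i,M_i)\le\frac{2K}{\ln B-1}\le2\epsilon'.
\]
Let $n$ be the sample size of Theorem~\ref{thm:main} for $B$, $\epsilon'$ and $\delta/2$. Draw $\lceil(k/\epsilon')(2n+8\ln(2k/\delta))\rceil$ labeled examples. By the Chernoff bound, with probability at least $1-\delta/2$ every class with $g_i\ge\epsilon'/k$ receives at least $n$ of them.

A learner with at least $n$ examples uses the first $n$, and any other learner takes $P_i=M_i$ in Step 1. Condition on the labels and repeat the proof of Theorem~\ref{thm:main}. The classes with too few examples have total prior at most $\epsilon'$, so they contribute at most $2\epsilon'$ to~\eqref{eq:last}. The excess risk is at most $2\epsilon'+\epsilon'+2\epsilon'=\epsilon$.
\qed
\end{proof}

Because the estimates do not depend on the costs, they also give good label probabilities. We show this for two classes, as a counterpart of~\cite[Theorem 2]{PG}. For $p:X\to[0,1]$, read as the probability of label $1$, put
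\[
R_{\log}(p)=-g_1\ip{\ln p}{D_1}-g_2\ip{\ln(1-p)}{D_2}.
\]

\begin{corollary}
Let $k=2$ and $0<\tau<\frac12$, and fix initial estimates with $\sum_ig_iL_1^B(D_i,M_i)\le\eta$. Let $D'_1,D'_2$ be the outputs in Theorem~\ref{thm:main}. Let $p'$ be $g_1D'_1/(g_1D'_1+g_2D'_2)$ clipped to $[\tau,1-\tau]$, where here $0/0$ is read as $1$. If the sets $\{p\ge u\}$ and $\{p<u\}$ lie in $\cA$ for all $u\in(0,1)$, then
\[
\E\,R_{\log}(p')\le R_{\log}(p)+2\tau+2(\eta+\epsilon+\delta)\ln(1/\tau).
\]
\end{corollary}

\begin{proof}
For $q:X\to[\tau,1-\tau]$, let $R^u(q)$ be the risk of predicting label $1$ exactly when $q(x)\ge u$, under the costs $c_{12}=1-u$, $c_{21}=u$, $c_{11}=c_{22}=0$. Direct integration gives
\[
R_{\log}(q)=-\ln(1-\tau)+\int_\tau^{1-\tau}\frac{R^u(q)}{u(1-u)}\,du .
\]
Let $\bar p$ be $p$ clipped to $[\tau,1-\tau]$, and let $\tau<u<1-\tau$. Thresholding $p'$ at $u$ gives the plug-in classifier for these costs, and thresholding $\bar p$ gives a member of $\cH$. So Theorem~\ref{thm:main} yields $\E R^u(p')\le R^u(\bar p)+\eta+\epsilon+\delta$. The weight $1/(u(1-u))$ has integral at most $2\ln(1/\tau)$. Finally, $R_{\log}(\bar p)\le R_{\log}(p)-\ln(1-\tau)\le R_{\log}(p)+2\tau$.
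\qed
\end{proof}

\section{Conclusion}

Separately trained class models need not be accurate for their plug-in classifier to be nearly optimal within a VC class. It suffices to start from estimates that cover the class distributions up to a constant factor, or that have bounded KL-divergence. The sample size is then linear in the VC dimension, and its exponential dependence on $1/\epsilon$ is nearly optimal.

We have not tried to optimize the dependence on $k$, $B$ and $1/\delta$, which is quasi-polynomial for fixed $\epsilon$. Theorem~\ref{thm:lower} uses the fact that one pair of estimates serves for several cost matrices, so it does not address learners tuned to a single matrix. Our learner also searches over circuits, and it would be useful to know for which families $\cA$ and $\cM$ the same guarantee can be obtained efficiently.

\begin{thebibliography}{99}

\bibitem{AB} M. Anthony and P.L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

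\bibitem{AT} J.-Y. Audibert and A.B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35(2), 608--633, 2007.

\bibitem{BGHKN} J. B{\l}asiok, P. Gopalan, L. Hu, A.T. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DT} C. Dwork and P. Tankala. Supersimulators. arXiv:2509.17994, 2025. Incorporated in: Efficient and private property testing via indistinguishability, arXiv:2511.03653.

\bibitem{G01} P.W. Goldberg. When can two unsupervised learners achieve PAC separation? \emph{COLT}, 2001.

\bibitem{G06} P.W. Goldberg. Some discriminant-based PAC algorithms. \emph{Journal of Machine Learning Research} 7, 283--306, 2006.

\bibitem{LossOI} P. Gopalan, L. Hu, M.P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.

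\bibitem{Omni} P. Gopalan, A.T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. \emph{ITCS}, 2022.

\bibitem{GRSW} P. Gopalan, O. Reingold, V. Sharan and U. Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853, 2021.

\bibitem{HKRR} \'U. H\'ebert-Johnson, M.P. Kim, O. Reingold and G.N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences} 71, 291--307, 2005.

\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences} 54, 169--176, 1997.

\bibitem{MPV} C. Marcussen, A. Putterman and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. \emph{CCC}, 2025.

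\bibitem{MMS} S. Mart\'inez, G. Michon and J. San Mart\'in. Inverse of strictly ultrametric matrices are of Stieltjes type. \emph{SIAM Journal on Matrix Analysis and Applications} 15, 98--106, 1994.

\bibitem{PG} N. Palmer and P.W. Goldberg. PAC classification based on PAC estimates of label class distributions. arXiv:cs/0607047, 2006.

\bibitem{SV} I. Sason and S. Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on Information Theory} 62, 5973--6006, 2016.

\bibitem{Sch} R. Schl\"uter, M. Nussbaum-Thom, E. Beck, T. Alkhouli and H. Ney. Novel tight classification error bounds under mismatch conditions based on $f$-divergence. \emph{IEEE Information Theory Workshop}, 2013.

\bibitem{TTV} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\bibitem{Yat} Y.G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774, 1985.

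\end{thebibliography}

\end{document}
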